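# Absolute Continuity of the Stationary Law of the Optimal Filter and Its Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recursive parameter estimation the optimal filter is propagated together with its derivative with respect to the parameter. The pair is known to be stable over time, but its limiting law does not seem to have been studied. We consider mixing state-space models that have finitely many observation values and depend analytically on a scalar parameter. For almost every parameter value we prove that, on the singular part of their joint law, a filter expectation and its first $k$ derivatives determine that expectation at every other parameter value. The law is singular when $h<(k+1)\chi$, where $h$ is the entropy rate of the data and $\chi$ is the forgetting rate of the filter. For non-degenerate models with two hidden states this threshold is sharp: the law has dimension $\min(k+1,h/\chi)$ and is absolutely continuous when $h>(k+1)\chi$. In particular, Blackwell's measure for two hidden states has a density almost everywhere in the region $h>\chi$. No transversality condition is required.

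*Some key words*: Hidden Markov Models, Filter derivative, Blackwell measure, Absolute continuity, Recursive Maximum Likelihood.

## 1 Introduction

A state-space model consists of a hidden Markov chain $\{X_n\}$ on $\mathcal X$ and an observed process $\{Y_n\}$. The chain has transition density $f_\theta(x'|x)$ with respect to a finite measure $dx$. Given the chain, the observations are independent and $Y_n$ has law $g_\theta(\cdot|X_n)$. In this paper the observations take values in a finite set $\mathcal Y$, and $\theta$ ranges over an open interval $\Theta$. For a vector parameter, $\theta$ may be one coordinate or the position along an analytic curve. The filter $\eta_{\theta,n}$ is the conditional density of $X_n$ given $Y_{0:n-1}$, and its derivative is $\zeta_{\theta,n}=\partial_\theta\eta_{\theta,n}$.

Le Gland and Mevel (2000) showed that $(\eta_{\theta,n},\zeta_{\theta,n})$ forgets its initial condition and converges in law. Tadić and Doucet (2020) treated derivatives of all orders. Del Moral, Doucet and Singh (2011) obtained time-uniform error bounds for the particle method of Poyiadjis et al. (2011), which represents $\zeta_{\theta,n}$ by attaching extra weights to the particles that represent $\eta_{\theta,n}$.

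These results leave a basic question open. Does the derivative hold any information that the filter does not? More generally, how many derivatives can be taken before the next one becomes a function of its predecessors, and what is their joint law?

For the filter alone the limiting law is the measure of Blackwell (1957). With two hidden states it is singular when $h<\chi$; see Bárány, Pollicott and Simon (2012). For the binary symmetric channel, absolute continuity was proved for almost every parameter in a part of the region $h>\chi$ where a transversality condition can be verified (Bárány and Kolossváry, 2015; Bárány et al., 2022). That approach follows Solomyak (1995). Transversality has been removed for the dimension of self-similar measures and of stationary measures of independent matrix products (Hochman, 2014; Hochman and Solomyak, 2017). It has also been removed for the absolute continuity of self-similar measures (Shmerkin, 2014; Saglietti et al., 2018), using a convolution structure that the filter lacks. We know of no earlier result on the dimension or absolute continuity of the joint law with the derivatives.

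We answer the question completely for two hidden states, apart from the threshold cases and a null set of parameters. For a general state space we bound the number of informative derivatives by $h/\chi$. The derivatives also turn out to settle the problem for the filter itself.

The idea is to regard the filter and its first $k$ derivatives as a random curve indexed by $\theta$. If derivative $k+1$ is not a function of the earlier ones, then these curves pass through a typical point in two different directions, and this forces a density. The principle goes back to Alberti (1993). We use the method of De Philippis and Rindler (2016), which was extended to stratified groups by De Philippis et al. (2025). Where there is no density, each derivative therefore determines the next, and analyticity determines the whole curve.

Section 2 defines the stationary objects, Section 3 states the results, and Section 4 gives applications. The proofs are in the Appendix.

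### 1.1 Notation and definitions

The record of past observations is $\omega=(\omega_1,\omega_2,\dots)=(Y_{-1},Y_{-2},\dots)$, and $\sigma\omega=(\omega_2,\omega_3,\dots)$. Words $w=(w_1,\dots,w_n)$ are also written with the most recent symbol first. Let $\mathcal D$ be the set of probability densities on $\mathcal X$, and put
$$Q_{\theta,y}(x,dx')=g_\theta(y|x)f_\theta(x'|x)\,dx',\qquad Q_{\theta,w}=Q_{\theta,w_n}\cdots Q_{\theta,w_1},\qquad \Phi_{\theta,w}(p)=\frac{pQ_{\theta,w}}{pQ_{\theta,w}(1)}.$$
Let $L_\theta(w)$ be the supremum over $p\in\mathcal D$ of the norm of the derivative $D\Phi_{\theta,w}(p)$, acting on complex $L^1(dx)$ functions of zero integral. This quantity is submultiplicative in $w$.

The upper and lower local dimensions of a measure $\mu$ at $x$ are the upper and lower limits of $\log\mu(B(x,r))/\log r$ as $r\to0$. The measure has *exact dimension* $s$ if both equal $s$ at $\mu$-almost every point. One random variable *determines* another if the second is almost surely a Borel function of the first.

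## 2 The stationary filter and its derivatives

The model satisfies the usual strong mixing condition and is analytic in $\theta$.

**(A)** Each point of $\Theta$ has a complex neighbourhood on which $f_\theta(x'|x)$ and $g_\theta(y|x)$ are holomorphic in $\theta$ and bounded uniformly in $x,x',y$. For real $\theta$ in this neighbourhood both lie in $[\rho^{-1},\rho]$, for some $\rho>1$.

The data analysed with parameter $\theta$ have a stationary law $\mathbb P_\theta$. Write $\mathbb P_\theta(w)$ for the probability that $\omega$ begins with $w$.

**(B)** Each $\mathbb P_\theta(w)$ is positive and continuously differentiable in $\theta$. Locally uniformly in $\theta$, there is $C<\infty$ such that for all words $w,w'$,
$$C^{-1}\le\frac{\mathbb P_\theta(ww')}{\mathbb P_\theta(w)\mathbb P_\theta(w')}\le C,\qquad |\partial_\theta\log\mathbb P_\theta(w)|\le C|w|.$$

The Appendix verifies (B) in the two cases of interest. In the *well-specified* case, $\mathbb P_\theta$ is the stationary law of the model at $\theta$. In the *fixed-source* case, it is the law of the model at a true value $\theta^*$, whatever $\theta$ is.

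Under (A) the stationary filter
$$\eta_\theta(\omega)=\lim_{n\to\infty}\Phi_{\theta,\omega_{1:n}}(p)$$
exists, does not depend on $p\in\mathcal D$, and is analytic in $\theta$ (Lemma 6.1). Put $\zeta_\theta=\partial_\theta\eta_\theta$. Fix a bounded measurable function $\varphi$ on $\mathcal X$ and define
$$Z^k_\theta=\big(\eta_\theta(\varphi),\ \zeta_\theta(\varphi),\ \dots,\ \partial_\theta^k\eta_\theta(\varphi)\big)\in\mathbb R^{k+1}.$$
Let $\mu^k_\theta$ be the law of $Z_\theta^k$ under $\mathbb P_\theta$.

Let $h=h(\theta)$ be the entropy rate of $\mathbb P_\theta$. The forgetting rate of the filter is
$$\chi=\chi(\theta)=-\lim_{n\to\infty}\frac1n\,\mathbb E_\theta\log L_\theta(\omega_{1:n})\in(0,\infty].$$
When $\mathcal X$ has $q<\infty$ points we take $dx$ to be counting measure. The map $\Phi_{\theta,w}$ of the simplex then has Jacobian $\det Q_{\theta,w}/(pQ_{\theta,w}(1))^q$. The filter therefore contracts volume at the rate
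$$\Lambda=-\mathbb E_\theta\log|\det Q_{\theta,\omega_1}|+q\,\mathbb E_\theta\log\big(\eta_\theta(\sigma\omega)Q_{\theta,\omega_1}(1)\big).\tag{2.1}$$
In the well-specified case the last expectation equals $-h$. For $q=2$ the simplex is an interval and $\Lambda=\chi$.

## 3 The law of the filter derivatives

The first two results hold for an arbitrary state space. "Almost every $\theta$" refers to Lebesgue measure.

**Theorem 3.1.** *Assume (A) and (B). For almost every $\theta$ and every $k\ge0$ there is a Borel map $R:\mathbb R^{k+1}\to C(\Theta)$ with the following property. For every Lebesgue-null Borel set $N\subset\mathbb R^{k+1}$, $\mathbb P_\theta$-almost surely on $\{Z_\theta^k\in N\}$,*
$$\eta_{\theta'}(\varphi)=R(Z^k_\theta)(\theta')\qquad\text{for all }\theta'\in\Theta.$$

**Theorem 3.2.** *Assume (A) and (B). For every $\theta$ and $k$, the upper local dimension of $\mu_\theta^k$ is at most $h/\chi$ at $\mu^k_\theta$-almost every point. For almost every $\theta$ and every $k$ with $h<(k+1)\chi$, the law $\mu_\theta^k$ is singular and $Z^k_\theta$ determines the function $\theta'\mapsto\eta_{\theta'}(\varphi)$.*

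Since $h\le\log|\mathcal Y|$ and $\chi\ge\rho^{-4}$ by (6.1), any $k\ge\rho^4\log|\mathcal Y|$ is large enough.

A converse needs the model to depend genuinely on $\theta$, since otherwise all derivatives vanish. We use the non-degeneracy condition of Hochman (2014). It is verified for a large class of models in Section 4.1.

**(C)** Distinct records $\omega$ give distinct functions $\theta\mapsto\eta_\theta(\omega)(\varphi)$.

**Theorem 3.3.** *Assume (A), (B) and (C). Suppose that $\mathcal X$ has $q<\infty$ points, $|\mathcal Y|\ge2$, and the determinant of the matrix $f_\theta$ is not identically zero. For almost every $\theta$ and every $k\ge0$ the following hold.*

1. *If $h<(k+1)\chi$, then $\mu^k_\theta$ is singular and $Z_\theta^k$ determines the entire record $\omega$.*
2. *If $h>(k+1)\Lambda$, then $\mu_\theta^k$ is absolutely continuous and $Z_\theta^k$ does not determine $\partial^{k+1}_\theta\eta_\theta(\varphi)$.*
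3. *If $q=2$, these two thresholds coincide and $\mu_\theta^k$ has exact dimension $\min(k+1,h/\chi)$.*

With two states, each derivative thus adds one full dimension until the total $h/\chi$ is reached. From then on the entire record is determined.

## 4 Applications

### 4.1 Blackwell's measure

Let $\mathcal X$ have $q$ points. Fix a positive $g$ for which the vectors $g(y|\cdot)$, $y\in\mathcal Y$, are pairwise non-proportional. Let
$$f_\theta=U+\theta A,$$
where all entries of $U$ equal $1/q$, the rows of $A$ sum to zero, and $v\mapsto vA$ is invertible on row vectors of zero sum. Let $\Theta$ be the interval on which $f_\theta$ is positive. Then (A) holds, and $\det f_\theta\ne0$ for $\theta\ne0$.

To check (C), let $u$ be the uniform law and let $\Psi_y$ be the Bayes update by $g(y|\cdot)$. Then
$$\eta_\theta(\omega)=u+\theta\,\Psi_{\omega_1}(\eta_\theta(\sigma\omega))A.$$
If $\omega$ and $\omega'$ first differ at position $j$, it follows that $\eta_\theta(\omega)-\eta_\theta(\omega')=\theta^jv+O(\theta^{j+1})$. Here $v$ is obtained from $(\Psi_{\omega_j}(u)-\Psi_{\omega'_j}(u))A\neq0$ by applying the invertible maps $D\Psi_{\omega_i}(u)$ and $A$, for $i<j$. So $v\ne0$, and only countably many vectors $v$ occur. Hence (C) holds for every $\varphi$ outside a countable union of hyperplanes. For $q=2$ it holds for every non-constant $\varphi$.

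Almost every transition matrix lies on one of these lines through $U$. Theorem 3.3 with $k=0$, together with Fubini's theorem in polar coordinates, gives the following.

**Corollary 4.1.** *Let $q=2$, $|\mathcal Y|\ge2$, and let $g$ be as above. For almost every transition matrix, the stationary law of the well-specified filter has exact dimension $\min(1,h/\chi)$. It is singular if $h<\chi$ and absolutely continuous if $h>\chi$.*

As an example, let a binary chain flip with probability $(1-\theta)/2$, and let each observation be wrong with probability $\epsilon\ne1/2$. By (2.1), $\chi=-\log(|\theta|\epsilon(1-\epsilon))-2h$. For almost every $\theta$, the filter and its first $k$ derivatives have a joint density if
$$(2k+3)h+(k+1)\log\big(|\theta|\epsilon(1-\epsilon)\big)>0,$$
and they determine the record if this quantity is negative.

The rate $h$ lies between the binary entropy of $\epsilon$ and $\log2$. For $\epsilon=0.4$ this gives the following regimes, for almost every $\theta$.

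| Range of $\lvert\theta\rvert$ | Law of $\eta_\theta$ | Law of $(\eta_\theta,\zeta_\theta)$ | Record determined by |
|---|---|---|---|
| $(0,\,0.52)$ | singular | singular | $\eta_\theta$ |
| $(0.56,\,0.73)$ | has a density | singular | the pair, but not $\eta_\theta$ |
| $(0.78,\,1)$ | has a density | has a density | neither |

### 4.2 Recursive parameter estimation

Recursive maximum likelihood is analysed by averaging its update against the law of $(\eta_\theta,\zeta_\theta)$ in the fixed-source case. For two states and almost every $\theta$, Theorem 3.3 describes this law. It is carried by the graph of a function of $\eta_\theta$ if $h<\chi$. It has dimension $h/\chi\in(1,2)$ if $\chi<h<2\chi$. It has a density if $h>2\chi$.

On a general state space, Theorem 3.2 shows that almost every wrong parameter value loses no information once $\lfloor h/\chi\rfloor$ derivatives are kept. These derivatives and $\eta_\theta(\varphi)$ determine the optimal estimate $\eta_{\theta^*}(\varphi)$. The map $R$ is only shown to be Borel, so this is not a numerical method.

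## 5 Conclusion

For finitely valued observations and almost every parameter, at most $h/\chi$ derivatives of the filter are informative. With two hidden states the bound is attained, and $h/\chi$ also governs the dimension and absolute continuity of their joint law.

The method does not identify individual parameter values at which the conclusions hold. For three or more states it leaves open the range $(k+1)\chi\le h\le(k+1)\Lambda$, and the existence of a density for the whole filter vector. The joint law of the full gradient with respect to a vector parameter is also untreated.

## 6 Appendix

The letter $C$ denotes a finite constant that may change from line to line. We use two standard consequences of (A), recorded in the Appendix of Del Moral, Doucet and Singh (2011). First, $Q_{\theta,w}(1)(x)\le\rho^4Q_{\theta,w}(1)(x')$. Second, the Markov kernel $P_{\theta,w}=Q_{\theta,w}/Q_{\theta,w}(1)$ has Dobrushin coefficient at most $(1-\rho^{-4})^{|w|}$. Since
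$$\big(D\Phi_{\theta,w}(p)v\big)(\phi)=\frac{v\big(Q_{\theta,w}(1)\,[P_{\theta,w}\phi-\Phi_{\theta,w}(p)(\phi)]\big)}{pQ_{\theta,w}(1)},$$
they give
$$L_\theta(w)\le C(1-\rho^{-4})^{|w|}.\tag{6.1}$$

By (B), a tail event $E$ satisfies $\mathbb P_\theta(E'\cap E)\ge C^{-1}\mathbb P_\theta(E')\mathbb P_\theta(E)$ for all cylinders $E'$, and hence for $E'=E^c$. So the tail is trivial and every power of $\sigma$ is ergodic.

Write $J=(\eta_\theta,\partial_\theta\eta_\theta,\dots,\partial^k_\theta\eta_\theta)$ for the $k$-jet of the filter at $\theta$. When $\mathcal X$ is finite, let $F_w$ send the $k$-jet at $\theta$ of a curve $p_{\theta'}$ in the open simplex to the $k$-jet of $\Phi_{\theta',w}(p_{\theta'})$. Thus $J(w\omega)=F_w(J(\omega))$.

We begin with three auxiliary results. The analyticity in the first is known (Han and Marcus, 2006; Tadić and Doucet, 2019). We include a proof because the rate $\chi$ is needed.

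**Lemma 6.1.** *Assume (A).*

*(a) The map $\theta\mapsto\eta_\theta(\omega)\in L^1(dx)$ is real-analytic. On each compact subset of $\Theta$ there is $\beta<1$ such that, for each $k$, $J$ is uniformly bounded and changes by at most $C\beta^n$ when $\omega$ is altered after position $n$.*

*(b) Assume also (B), and fix $\theta$, $k$ and $\chi'<\chi(\theta)$. For $\mathbb P_\theta$-almost every $\omega$ and all large $n$, this change is at most $e^{-\chi'n}$.*

*(c) If $\mathcal X$ is finite, then for fixed $\theta$ and $k$ there are $a_0,C_0>0$ such that, for all $w$ and $\omega$, $|\xi-J(\omega)|\le a_0$ implies $|F_w(\xi)-J(w\omega)|\le C_0|\xi-J(\omega)|$.*

*Proof.* Fix $\theta$. By (6.1), choose $\ell$ with $L_\theta(w)\le1/4$ for $|w|=\ell$, and let $\epsilon\in(0,1/4)$. For (b), take $\ell$ large and $\epsilon$ small enough that also $\mathbb E_\theta\log(L_\theta(\omega_{1:\ell})+\epsilon)<-\ell\chi'$.

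Let $\mathcal U_a$ be the convex set of complex functions of integral one within $L^1$ distance $a$ of $\mathcal D$. The finitely many maps $(z,p)\mapsto\Phi_{z,w}(p)$ with $|w|\le\ell$ are holomorphic and bounded for $z$ near $\theta$ and $p$ in some $\mathcal U_a$, because their denominators stay away from zero. By Cauchy's estimates, they and their derivatives are Lipschitz on a smaller set of the same form.

We may therefore choose $a$, and then a complex disc $O$ around $\theta$, so that the following holds. For $z\in O$ and $|w|=\ell$, the map $\Phi_{z,w}$ is $(L_\theta(w)+\epsilon)$-Lipschitz on $\mathcal U_a$ and sends $\mathcal U_a$ into $\mathcal U_{3a/4}$.

Composing blocks of length $\ell$ shows that $\eta_z(\omega)$ exists and is holomorphic and bounded on $O$. Altering $\omega$ after position $n$ changes it by at most
$$C\prod_{0\le j<\lfloor n/\ell\rfloor}\big(L_\theta(\omega_{j\ell+1:(j+1)\ell})+\epsilon\big).$$
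Cauchy's estimates transfer this bound to $J$. Each factor is at most $1/2$, which gives (a). The ergodic theorem for $\sigma^\ell$ gives (b).

For (c), note that $\xi$ is the jet of $\eta_z(\omega)$ plus a polynomial in $z$ of size at most $C|\xi-J(\omega)|$ on $O$. This curve lies in $\mathcal U_a$ if $a_0$ is small. The maps $\Phi_{z,w}$ are Lipschitz there, uniformly in $w$, so Cauchy's estimates apply again. ∎

The second lemma concerns the space of jets $\mathbb G=\mathbb R\times\mathbb R^{k+1}$, with points $z=(\theta,x)$ and $x=(x_0,\dots,x_k)$. Put $Wx=(x_1,\dots,x_k,0)$ and
$$(\theta,x)(\theta',x')=(\theta+\theta',\,e^{\theta'W}x+x'),\qquad \delta_r(\theta,x)=(r\theta,\,r^{k+1}x_0,\dots,rx_k).$$
This makes $\mathbb G$ a stratified group with dilations $\delta_r$. Its Haar measure is Lebesgue measure, and its Lie algebra is generated by the left-invariant fields
$$V_1=\partial_\theta+\sum_{j<k}x_{j+1}\partial_{x_j},\qquad V_2=\partial_{x_k}.$$
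Write $V\psi=(V_1\psi,V_2\psi)^{\mathrm T}$. Balls in $\mathbb G$ are taken in the Carnot–Carathéodory metric, and $B_r=B(0,r)$. Their volume is proportional to $r^d$, where $d=1+(k+1)(k+2)/2$. The symbol $\|\cdot\|_\alpha$ denotes the Euclidean Hölder norm, including the supremum norm.

We need the following classical facts (Folland, 1975, Sections 1, 2 and 5; Stein, 1993, Chapters I and XIII). The operator $V_1^2+V_2^2$ has a fundamental solution $\Gamma$. For $k\ge1$ it is homogeneous of degree $2-d$, and for $k=0$ it is the planar logarithmic potential. For $u\in C_c^\infty(\mathbb G)$ put $Ku=u*\Gamma$ and $T_{ij}u=V_jV_iKu$, so that $T_{11}u+T_{22}u=u$.

- **(F1)** Each $T_{ij}$ commutes with left translations, and its adjoint satisfies $\mathrm{Leb}\{|T_{ij}^*u|>s\}\le C\|u\|_{L^1}/s$.
- **(F2)** For some $\alpha\in(0,1)$, $\|V_iKu\|_{C^\alpha(B_1)}\le C\|u\|_{L^{2d}}$ for all $u\in C_c^\infty(B_2)$.

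The proof of the next lemma adapts the argument of De Philippis and Rindler (2016) and De Philippis et al. (2025). We allow a rougher right-hand side than a measure, because the laws $\mathbb P_\theta$ may be mutually singular.

**Lemma 6.2.** *Let $m$ be a finite measure with bounded support on an open set $\mathcal O\subset\mathbb G$, and let $M$ be a bounded Borel field of $2\times2$ matrices. Let $\alpha$ be as in (F2). Suppose that for some $\gamma\in(0,1)$, all $n\ge1$ and all $\psi\in C_c^\infty(\mathcal O)$,*
$$\Big|\int M\,V\psi\,dm\Big|\le Cn\Big(\int|\psi|\,dm+\gamma^n\|\psi\|_\alpha\Big).\tag{6.2}$$
*Then the restriction of $m$ to $\{\det M\ne0\}$ is absolutely continuous.*

*Proof.* Suppose that $N\subset\{\det M\neq0\}$ is Lebesgue-null and $m(N)>0$.

*Step 1: choice of a point.* A bounded set is covered by $O(r^{-d})$ balls of radius $r/2$. Hence $m\{z:m(B(z,r))<r^{d+1}\}=O(r)$. By the Borel–Cantelli lemma along dyadic radii, $m$-almost every $z$ satisfies
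$$m(B(z,r))\ge(r/2)^{d+1}\quad\text{for all small }r.\tag{6.3}$$
Call $r$ *good* for $z$ if $m(B(z,5r))\le10^{d+2}m(B(z,r/2))$. A point satisfying (6.3) has arbitrarily small good radii, since otherwise $m(B(z,r))=O(r^{d+2})$.

By the $5r$-covering lemma, the maximal operator over good balls is of weak type $(1,1)$ for $m$. Lebesgue's differentiation theorem therefore holds along good radii. We can thus choose $z_0\in N$ satisfying (6.3), and good radii $r\to0$, along which the $m$-averages of $|M-M(z_0)|$ and of $1_{N^c}$ over $B(z_0,r)$ tend to zero.

*Step 2: rescaling.* Put $\tau_r(z)=\delta_{1/r}(z_0^{-1}z)$. Let $\nu_r$ be the image under $\tau_r$ of $m$ conditioned on $B(z_0,r)$, and let $E_r=I-M(z_0)^{-1}M\circ\tau_r^{-1}$. Then
$$\nu_r(B_{1/2})\ge10^{-d-2},\qquad \epsilon_r:=\int|E_r|\,d\nu_r\to0,\tag{6.4}$$
and the mass of the absolutely continuous part of $\nu_r$ tends to zero.

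For $\psi\in C_c^\infty(B_1)$ we have $V(\psi\circ\tau_r)=r^{-1}(V\psi)\circ\tau_r$ and $\|\psi\circ\tau_r\|_\alpha\le Cr^{-k-1}\|\psi\|_\alpha$. Apply (6.2) to $\psi\circ\tau_r$ with $n=\lceil r^{-1/2}\rceil$, and use (6.3). This gives
$$\Big|\int(I-E_r)V\psi\,d\nu_r\Big|\le Crn\big(1+\gamma^nr^{-d-k-2}\big)\|\psi\|_\alpha\le C\|\psi\|_\alpha.\tag{6.5}$$

*Step 3: inversion.* Fix $\kappa\in C_c^\infty(B_1)$ with $0\le\kappa\le1$ and $\kappa=1$ on $B_{1/2}$. For $u\in C_c^\infty(B_2)$ put $\psi_i=\kappa V_iKu$, so that
$$V_j\psi_i=\kappa T_{ij}u+(V_j\kappa)V_iKu.$$
Apply row $i$ of (6.5) to $\psi_i$, sum over $i$, and use (F2). With $\lambda_{ij}=\kappa(E_r)_{ij}\nu_r$, we obtain
$$\Big|\int\kappa u\,d\nu_r-\sum_{i,j}\int T_{ij}u\,d\lambda_{ij}\Big|\le C\|u\|_{L^{2d}}.$$
By duality there are functions $v_r$, bounded in $L^{2d/(2d-1)}(B_2)$ uniformly in $r$, such that
$$\kappa\nu_r-v_r=\sum_{i,j}T_{ij}^*\lambda_{ij}\quad\text{as distributions on }B_2.\tag{6.6}$$

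Convolve (6.6) on the left with a smooth, compactly supported approximate identity $\vartheta_t$. This operation averages left translates, so it commutes with $T_{ij}^*$. By (F1), for small $t$ and all $s>0$,
$$\mathrm{Leb}\big\{z\in B_{3/2}:|\vartheta_t*(\kappa\nu_r)-\vartheta_t*v_r|>s\big\}\le C\epsilon_r/s.$$

As $t\to0$, $\vartheta_t*v_r$ tends to $v_r$ in $L^1(B_{3/2})$. Also, $\vartheta_t*(\kappa\nu_r)$ tends in Lebesgue measure to the density of the absolutely continuous part of $\kappa\nu_r$. Indeed, up to arbitrarily small mass, the singular part is carried by a compact null set, whose small neighbourhoods have small volume.

By Step 2, that density tends to zero in $L^1$ as $r\to0$. Hence $v_r\to0$ in measure on $B_{3/2}$. The functions $v_r$ are uniformly integrable, so $v_r\to0$ in $L^1(B_{3/2})$.

Finally, test (6.6) against a fixed $u\in C_c^\infty(B_{3/2})$ that equals one on $B_1$. Each $T_{ij}u$ is bounded on $B_1$, so
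$$\int\kappa\,d\nu_r\le C\epsilon_r+C\|v_r\|_{L^1(B_{3/2})}\to0.$$
This contradicts (6.4). ∎

The third lemma is an entropy count. For $q=2$ and $k=0$ it is close to the dimension formula of Feng and Hu (2009).

**Lemma 6.3.** *Assume (A) and (B). Let $\mathcal X$ have $q<\infty$ points, and fix $k$ and $\theta$ with $\det f_\theta\ne0$. Suppose that $J$ is one-to-one on a Borel set of positive probability. Then $h\le(k+1)\Lambda$. If $q=2$, the lower local dimension of the law of $J$ is at least $h/\chi$ almost everywhere.*

*Proof.* We omit $\theta$ from the notation. Let $J$ be one-to-one on $E$, with $\mathbb P(E)>0$, and fix $\epsilon\in(0,1/4)$.

By martingale convergence and (B), there is a word $w$ such that $\{\omega:w\omega\in E\}$ has probability greater than $1-\epsilon$. Since $J(w\omega)=F_w(J(\omega))$, the map $J$ is one-to-one on this set. Choose a compact subset $\mathcal K$ with $\mathbb P(\mathcal K)>1-\epsilon$. By continuity there is $a>0$ such that
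$$\omega,\omega'\in\mathcal K,\ \ \omega_1\ne\omega_1'\quad\Longrightarrow\quad|J(\omega)-J(\omega')|>a.$$

Call $i\ge0$ a *bad time* for $\omega$ if $\sigma^i\omega\notin\mathcal K$. The *$n$-signature* of $\omega$ lists the bad times $i<n$ and the symbols $\omega_{i+1}$ at those times. Suppose that $\omega$ and $\omega'$ have the same $n$-signature and that their longest common prefix has length $i<n$. Then $i$ is not bad for either, so
$$|J(\sigma^i\omega)-J(\sigma^i\omega')|>a.\tag{6.7}$$

Let $\Delta(w)=\inf_{p\in\mathcal D}|\det Q_w|/(pQ_w(1))^q$. The ratio varies with $p$ by a bounded factor, so $n^{-1}\log\Delta(\omega_{1:n})\to-\Lambda$ almost surely by the ergodic theorem. Let $G$ be the set of $\omega$ such that, for all $n\ge n_0$, there are at most $2\epsilon n$ bad times before $n$ and
$$\mathbb P(\omega_{1:n})\le e^{-n(h-\epsilon)},\qquad\Delta(\omega_{1:n})\ge e^{-n(\Lambda+\epsilon)}.$$
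By the ergodic and Shannon–McMillan–Breiman theorems, $\mathbb P(G)\to1$ as $n_0\to\infty$. At most $e^{nc(\epsilon)}$ different $n$-signatures occur on $G$, where $c(\epsilon)\to0$ as $\epsilon\to0$.

*Volume.* Take $\mathbb P(G)\ge1/2$. Then $G$ contains at least $\frac12e^{n(h-\epsilon-c(\epsilon))}$ records with distinct prefixes of length $n$ and a common $n$-signature. For each of them, consider the image under $F_{\omega_{1:n}}$ of the ball of radius $a_1$ around $J(\sigma^n\omega)$. Here $a_1\le\min(a_0,a/(2C_0))$ is a constant small enough for these balls to lie in the domain of the maps $F_w$.

Each $F_w$ is block triangular, with diagonal blocks $D\Phi_w$. It is therefore one-to-one, with Jacobian at least $\Delta(w)^{k+1}$ in absolute value.

The images are disjoint. If two of them met, we could cancel the common prefix, and Lemma 6.1(c) would then contradict (6.7). They also lie in a fixed bounded set. Comparing volumes and letting $n\to\infty$ gives
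$$h-\epsilon-c(\epsilon)\le(k+1)(\Lambda+\epsilon).$$
Letting $\epsilon\to0$ proves the first claim.

*Dimension.* Let $q=2$, and let $\omega,\omega'$ share a prefix $w$ of length $i$. The maps $\Phi_y$ are fractional linear, so as functions of the parameter
$$\eta(\omega)-\eta(\omega')=\varrho\,\big(\eta(\sigma^i\omega)-\eta(\sigma^i\omega')\big),\qquad
\varrho=\prod_{j=1}^i\frac{\det Q_{w_j}}{\eta(\sigma^j\omega)Q_{w_j}(1)\;\eta(\sigma^j\omega')Q_{w_j}(1)}.$$
At $\theta$ we have $|\varrho|\ge\Delta(w)$, and each derivative of $\log|\varrho|$ is $O(i)$ by Lemma 6.1(a). Leibniz's rule gives
$$|J(\sigma^i\omega)-J(\sigma^i\omega')|\le C(i+1)^k\Delta(w)^{-1}|J(\omega)-J(\omega')|.$$

Combine this with (6.7), recalling that $\Lambda=\chi$. For large $n$, records in $G$ that share an $n$-signature and have jets in one ball of radius $e^{-n(\chi+2\epsilon)}$ must share their first $n$ symbols. For any such ball $B$,
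$$\mathbb P(G\cap\{J\in B\})\le e^{-n(h-\epsilon-c(\epsilon))}.$$
The image of $\mathbb P|_G$ under $J$ thus has lower local dimension at least $(h-\epsilon-c(\epsilon))/(\chi+2\epsilon)$. By Besicovitch's differentiation theorem, the law of $J$ has the same local dimensions at almost every point of this image measure. Let $n_0\to\infty$ and then $\epsilon\to0$. ∎

**Verification of (B).** Lemma 6.1(a) with constant $g$ shows that the invariant density $\pi_\theta$ of $f_\theta$ is analytic in $L^1(dx)$. In the well-specified case $\mathbb P_\theta(w)=\pi_\theta Q_{\theta,w}(1)$, and
$$\frac{\mathbb P_\theta(ww')}{\mathbb P_\theta(w)\mathbb P_\theta(w')}=\frac{\Phi_{\theta,w'}(\pi_\theta)Q_{\theta,w}(1)}{\pi_\theta Q_{\theta,w}(1)}\in[\rho^{-4},\rho^4].$$
The derivatives of $\log f_\theta$ and $\log g_\theta$ are locally bounded by (A). Hence $|\partial_\theta\log\mathbb P_\theta(w)|\le\rho^4\|\partial_\theta\pi_\theta\|_{L^1}+C|w|$. In the fixed-source case the first bound is unchanged and the derivative is zero.

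### 6.1 Proof of Theorem 3.1

Fix $k$ and an open interval $\Theta_0$ with compact closure in $\Theta$. Equip the pairs $(\theta,\omega)$, $\theta\in\Theta_0$, with the measure $d\theta\,\mathbb P_\theta(d\omega)$. Put
$$z=(\theta,Z_\theta^k),\qquad b=\partial_\theta^{k+1}\eta_\theta(\varphi),\qquad M(z)=\mathbb E\left[\begin{pmatrix}1&b\\ b&b^2\end{pmatrix}\,\Big|\,z\right].$$
Let $m$ be the image measure of $z$. Then $\det M$ is the conditional variance of $b$ given $z$. We verify (6.2) on $\mathcal O=\Theta_0\times\mathbb R^{k+1}$.

Let $\psi\in C_c^\infty(\mathcal O)$ and $e\in\{0,1\}$, and set $H(\theta,\omega)=b^e\psi(z)$. By the chain rule,
$$\partial_\theta H=b^e\,(V_1\psi+bV_2\psi)(z)+e\,(\partial_\theta b)\,\psi(z).$$
Thus $\int\mathbb E_\theta[\partial_\theta H]\,d\theta$ differs from row $e+1$ of $\int MV\psi\,dm$ by at most $C\int|\psi|\,dm$.

Let $H_j$ be obtained from $H$ by replacing every symbol after position $j$ with a fixed symbol. By Lemma 6.1(a),
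$$|H_j-H|\le C\beta^{\alpha j}\|\psi\|_\alpha,$$
and $\partial_\theta H_j\to\partial_\theta H$ uniformly. The scores $S_j=\partial_\theta\log\mathbb P_\theta(\omega_{1:j})$ form a $\mathbb P_\theta$-martingale with $|S_j|\le Cj$.

The function $\theta\mapsto\mathbb E_\theta H_j$ is a finite sum of $C^1$ functions with compact support, so its derivative integrates to zero. For $j>n$, the martingale property then gives
$$-\int\mathbb E_\theta[\partial_\theta H_j]\,d\theta=\int\mathbb E_\theta[H_jS_j]\,d\theta=\int\mathbb E_\theta\Big[H_nS_n+\sum_{i=n}^{j-1}(H_{i+1}-H_i)S_{i+1}\Big]d\theta.$$
The right-hand side is at most $Cn(\int|\psi|\,dm+\beta^{\alpha n}\|\psi\|_\alpha)$ in absolute value. Letting $j\to\infty$ proves (6.2) with $\gamma=\beta^\alpha$.

By Lemma 6.2, $m$ is absolutely continuous on $\{\det M>0\}$. Now disintegrate in $\theta$, and exhaust $\Theta$ by countably many intervals $\Theta_0$. For almost every $\theta$ and all $k$, the measure $\mu_\theta^k$ is absolutely continuous on the set where the conditional variance of $\partial_\theta^{k+1}\eta_\theta(\varphi)$ given $Z_\theta^k$ is positive.

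Fix such a $\theta$, and let $r_k$ be a Borel version of the corresponding conditional mean. For every null set $N$,
$$\partial_\theta^{k+1}\eta_\theta(\varphi)=r_k(Z_\theta^k)\quad\text{almost surely on }\{Z_\theta^k\in N\}.$$
On this event $Z_\theta^{k+1}$ belongs to the null set $N\times\mathbb R$, so the same statement applies at order $k+1$. By induction, the whole Taylor series of $\eta_\cdot(\varphi)$ at $\theta$ is a Borel function of $Z_\theta^k$ on this event. That function does not depend on $N$.

By Lemma 6.1(a), the functions $\eta_\cdot(\omega)(\varphi)$ form a compact subset of $C^\infty(\Theta)$. On this subset the map to the Taylor series at $\theta$ is continuous, and it is one-to-one by analyticity. Its inverse is therefore continuous. Composing with this inverse, extended by zero off its domain, defines $R$. ∎

### 6.2 Proof of Theorem 3.2

Let $0<\chi'<\chi$. By Lemma 6.1(b) and the Shannon–McMillan–Breiman theorem, for almost every $\omega$ and all large $n$,
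$$\mu_\theta^k\big(B(Z_\theta^k(\omega),Ce^{-\chi'n})\big)\ge\mathbb P_\theta(\omega_{1:n})=e^{-n(h+o(1))}.$$
Letting $\chi'\uparrow\chi$ proves the bound on the local dimension.

At almost every point of its absolutely continuous part, $\mu_\theta^k$ has local dimension $k+1$. So this part vanishes if $h<(k+1)\chi$. Theorem 3.1 then applies with a null set $N$ of full $\mu_\theta^k$-measure. ∎

### 6.3 Proof of Theorem 3.3

Exclude the isolated zeros of $\det f_\theta$ and the null set of Theorem 3.1. By (C) and compactness, $\omega$ is a continuous function of $\eta_\cdot(\omega)(\varphi)$. Part 1 now follows from Theorem 3.2.

Suppose that $\mu_\theta^k$ has a non-zero singular part. By Theorem 3.1 and (C), $Z_\theta^k$ is one-to-one on a set of positive probability, and hence so is $J$. Lemma 6.3 gives $h\le(k+1)\Lambda$. This proves the absolute continuity in part 2.

Suppose next that $Z_\theta^k$ determines $\partial_\theta^{k+1}\eta_\theta(\varphi)$. Then $\mu_\theta^{k+1}$ is carried by a graph, which is a null set. By Theorem 3.1 and (C), $Z_\theta^{k+1}$ determines $\omega$, and therefore so does $Z_\theta^k$. Lemma 6.3 again gives $h\le(k+1)\Lambda$. This completes part 2.

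Finally, let $q=2$. Condition (C) forces $\varphi$ to be non-constant, so $Z_\theta^k$ is an invertible affine function of $J$. If $\mu_\theta^k$ is absolutely continuous, it has exact dimension $k+1$, and $k+1\le h/\chi$ by Theorem 3.2. Otherwise Lemma 6.3 applies. Together with Theorem 3.2, it shows that the exact dimension is $h/\chi$ and that $h/\chi\le k+1$. In both cases the dimension is $\min(k+1,h/\chi)$. ∎
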